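\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\Hd}{\mathrm{H}}
\newcommand{\Tl}{\mathrm{T}}
\newcommand{\mult}{\operatorname{mult}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{The Optimal Worst-Case Delay Ratio for Generating Random Bits from a Coin of Unknown Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deterministic generator of $k$ exactly fair bits from a coin of unknown bias cannot stop
while all tosses agree. We determine how soon afterwards it can be guaranteed to stop.
For fixed $k$, consider the factors $\rho$ such that some generator stops within
$\rho j+O(1)$ tosses on every sequence whose initial run has length $j$. Their infimum is a
constant $\rho^*$, independent of $k$, at which an explicit plane domain has conformal radius one.
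It satisfies $9/8<\rho^*<8/5$, whereas generators that share every type equally among the
outputs need a factor of at least $2$. The constant can be approached with an arbitrarily
small increase in expected length over the best such generator, on any compact range of
nondegenerate biases. For an $m$-sided die, the optimal factor lies between
$\frac12\sqrt{\min(m,k)}$ and $\min(m,2k)$, so no general transformation from coins to dice
can preserve it.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper concerns the generation of a prescribed number of fair bits from
an i.i.d.\ source of unknown distribution. We ask for a bound on the running time that holds
on every individual input sequence.

The first generator was given by von Neumann \cite{Neumann}. Its expected number of tosses
was reduced by Hoeffding and Simons \cite{HS} and by Stout and Warren \cite{StW}; see also
\cite{Gravel21}. Bernard and Letac \cite{BL} treated larger input and output alphabets, and
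their method was recently analyzed in \cite{Gravel26}. Elias \cite{Elias} and Peres
\cite{Peres} reached the entropy rate with inputs of fixed length. Zhou and Bruck \cite{ZB}
showed that any such algorithm can be carried from coins to dice without loss of rate. They
also generated exactly $k$ bits from a coin with $k/H(p)+o(k)$ expected tosses. Seroussi and
Weinberger \cite{SW} found the best expected length among the generators that remain fair
under every truncation; see also Pae and Loui \cite{PL}.

Zhou and Bruck formulate the $k$-bit problem as the search for a \emph{complete} dictionary,
one that contains a prefix of every infinite sequence. Their dictionary is complete with
probability one, but it contains no prefix of $\Hd\Tl\Tl\Tl\cdots$. Some exceptions are
unavoidable, since no fair generator can stop on a constant sequence. We study how close to
complete a dictionary can be. If the input begins with a run of exactly $j$ equal symbols,
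then at least $j+1$ symbols must be read. By what factor must this bound be exceeded in the
worst case, as $j\to\infty$ with $k$ fixed? We call this factor the \emph{delay ratio}.

We have not seen this quantity studied before. The smallest ratio among the earlier
generators known to us is $2$. It is attained for $k=1$ by a procedure of \cite{HS} and by
the pruned tree of \cite{Gravel21}. We prove that the optimal ratio for coins is the same
constant $\rho^*$ for every $k$, and we characterize it exactly. Since $\rho^*>9/8$, no
generator can always stop within $o(j)$ tosses of the first change. Since $\rho^*<8/5$, the
usual principle of dividing equiprobable words equally among the outputs is not optimal.
For dice, the optimal ratio tends to infinity with $\min(m,k)$. Thus the passage from coins
to dice, which costs nothing in rate \cite{ZB}, has an unbounded cost in worst-case delay.

The main tool is P\'olya's theorem on power series with integer coefficients \cite{Polya},
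together with the classical construction showing that it is sharp. Integrality conditions
at several points are treated in general by Cantor \cite{Cantor}. The method of building a
dictionary from an increasing sequence of polynomials comes from the literature on Bernoulli
factories \cite{KO,MP,NP}.

Section \ref{sec:existing} defines the delay ratio, examines the existing generators, and
shows how to turn polynomials into dictionaries. Section \ref{sec:coins} gives the scheme for
coins and proves its optimality. Section \ref{sec:dice} treats dice, and Section
\ref{sec:conclusion} lists the remaining questions.

\section{Existing Generators and Their Delay}
\label{sec:existing}

\subsection{The Delay Ratio}

Fix $m\ge2$ and $k\ge1$, and put $M=2^k$. A \emph{generator} $\Phi$ is a prefix-free set of
words over $\{1,\dots,m\}$, called its dictionary, in which each word has a label
$y\in\{0,1\}^k$. We require that, for every distribution $(p_1,\dots,p_m)$ with positive
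entries, the words with any given label have total probability $1/M$. The generator has no
other source of randomness. For coins, the symbols are $\Hd$ and $\Tl$, with probabilities
$p$ and $q=1-p$.

For an infinite sequence $X$, let $N(X)$ be the length of its prefix in the dictionary, or
$\infty$ if there is none. Let $r(X)$ be the length of its initial run of equal symbols. A
constant word has probability greater than $1/2$ for some source, so it is never in the
dictionary. Hence $N(X)\ge r(X)+1$. Define
$$N_j=\sup\{N(X):r(X)\le j\},\qquad
\rho(\Phi)=\limsup_{j\to\infty}\frac{N_j}{j},\qquad
\rho(m,k)=\inf_\Phi\rho(\Phi).$$
If $\rho(\Phi)<\rho<\infty$, then $\Phi$ stops on every nonconstant sequence, and
$N(X)\le\rho\,r(X)+C$ for a constant $C$ depending on $\Phi$ and $\rho$.

\subsection{Even Generators}

The \emph{type} of a word is its vector $a=(a_1,\dots,a_m)$ of symbol counts. Write
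$|a|=\sum_i a_i$, $p^a=\prod_i p_i^{a_i}$ and $\mult(a)=|a|!/\prod_i a_i!$. Adapting a term of
\cite{HS}, we call a generator \emph{even} if all labels occur equally often among the
dictionary words of each type. This class includes the generators of
\cite{Neumann,BL,ZB,SW}.

Call a word \emph{undecided} if it has no prefix in the dictionary. In an even generator, the
number of undecided words of type $a$ is congruent to $\mult(a)$ modulo $M$. It can be kept
below $M$ for all $a$: go through the lengths in order, and in each type label as many groups
of $M$ undecided words as possible. This is the optimal even generator $\Phi^\circ$ of
\cite{SW}. Its length $N^\circ$ minimizes $P[N>n]$ among even generators for every $n$. For
coins,
\begin{equation}\label{eq:tail}
P[N^\circ>n]\le M(n+1)\max(p,q)^n .
\end{equation}

\begin{Lemma}\label{lem:even}
Every even generator for coins has delay ratio at least $2$.
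\end{Lemma}

\begin{IEEEproof}
If $j\ge2$ is a power of two, then $\binom{2j-1}{j}$ is odd. So some word of type $(j,j-1)$ is
undecided. Its initial run has length at most $j$, which gives $N_j\ge2j$.
\end{IEEEproof}

For $k=1$, the generator $\Phi^\circ$ is due to Hoeffding and Simons, and it attains this
bound. Indeed, when $n$ is a power of two, only the constant types have odd $\mult(a)$.

\subsection{Properties}

We regard polynomials as functions on the hyperplane $\sum_ip_i=1$. A polynomial $P$ of degree
at most $n$ then has a unique expansion $P=\sum_{|a|=n}[P]_a\,p^a$. If $P$ is the probability
of a set of words of length $n$, then $[P]_a$ counts its words of type $a$. In particular,
$[1]_a=\mult(a)$. We write $P\succeq_n Q$ if $[P]_a\ge[Q]_a$ for all $|a|=n$. For
$\deg P\le n'\le|a|$,
\begin{equation}\label{eq:raise}
[P]_a=\sum_{a'\le a,\ |a'|=n'}[P]_{a'}\mult(a-a'),
\end{equation}
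so integrality and nonnegativity of the coefficients persist when the degree is raised. Put
$$Z_j=P[r(X)=j]=\sum_ip_i^j(1-p_i),\qquad S_j=P[r(X)\le j]=1-\sum_ip_i^{j+1}.$$

We will first divide $S_j$ among the labels with real coefficients, and then round. A rounding
error must later be absorbed by words with a longer initial run. It is therefore harmless only
in a type that contains such words. This is the reason for condition (c) below.

\begin{Lemma}\label{lem:round}
Let $(n_j)$ be a nondecreasing sequence of integers with bounded increments, such that
$n_j-j\to\infty$ and $n_j\ne2j$ for large $j$. Let $P_{j,y}$ be real polynomials of degree at
most $n_j$. Suppose that, for all large $j$, all $y$, and all types with $|a|=n_j$:
\begin{itemize}
\item[(a)] $\sum_yP_{j,y}=S_j$;
\item[(b)] $P_{j,y}-P_{j-1,y}\succeq_{n_j}Z_j/(2M)$;
\item[(c)] $[P_{j,y}]_a$ is an integer if $\max_ia_i\le j$;
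\item[(d)] $[P_{j,y}]_a$ does not depend on $y$ if $\max_ia_i\ge n_j-1$.
\end{itemize}
Then there are polynomials $F_{j,y}$ with integer coefficients in degree $n_j$ such that, for
all large $j$,
$$\sum_yF_{j,y}=S_j,\qquad
\big|[F_{j,y}-P_{j,y}]_a\big|<1\ \ (|a|=n_j),\qquad
F_{j,y}\succeq_{n_j}F_{j-1,y}.$$
\end{Lemma}

\begin{IEEEproof}
For each $a$, the numbers $[P_{j,y}]_a$ have an integer sum. Round the nonintegers up or down
so as to preserve this sum, rounding up those with the lexicographically first labels. Only
the last assertion needs proof.

Put $e_j=F_{j,y}-P_{j,y}$. By (c), $e_j$ is supported on types with $\max_ia_i\ge j+1$. By
(\ref{eq:raise}), the coefficients of $e_j-e_{j-1}$ in degree $n_j$ are bounded independently
of $j$, and they vanish if $\max_ia_i<j$. For those types, (b) suffices. Now let $a_i\ge j$ be
a largest entry of $a$. There are three cases.

First, let $a_i\ge n_j-1$. If $a_i=n_j$, then $[S_j]_a=0$, and all the coefficients in question
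are zero by (d). If $a_i=n_j-1$, then $[S_j]_a=j+1$. By (d), $[F_{j,y}]_a$ is the share of $y$
when $j+1$ objects are dealt to the labels in cyclic order. Since the constant types have
coefficient zero, (\ref{eq:raise}) shows that $[F_{j-1,y}]_a$ is its share of $j$ objects,
which is no larger.

Second, let $a_i=j$, and let $a$ have only one other nonzero entry. That entry is smaller than
$j$, because $n_j\ne2j$. Here $[e_j]_a=0$. The sum (\ref{eq:raise}) for $[e_{j-1}]_a$ has at
most one nonzero term, namely the one with $a'_i=j$, and its multinomial factor is $1$. So
$[F_{j,y}-F_{j-1,y}]_a$ is an integer greater than $-1$.

In every other case, we can begin a word of type $a$ with $j$ copies of $i$ and one different
symbol, and at least $n_j-j-1$ words of type $a$ begin in such a way. Indeed, if $a_i>j$, the
remaining $n_j-j-1$ symbols include both $i$ and another symbol. If $a_i=j$, the last $n_j-j$
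symbols are not all equal and may be arranged freely. Thus $[Z_j]_a\ge n_j-j-1\to\infty$, and
(b) outweighs the bounded rounding error.
\end{IEEEproof}

\begin{Lemma}\label{lem:build}
In Lemma \ref{lem:round}, assume also that $P_{j,y}\to1/M$ at every distribution with positive
entries. Let $J$ be large enough. Let $\mathcal D_0$ be a finite labeled prefix-free set that
covers exactly the sequences with $r(X)\le J$ and gives each label $y$ probability $F_{J,y}$.
Then $\mathcal D_0$ extends to a generator with $N(X)=n_j$ whenever $r(X)=j>J$.
\end{Lemma}

\begin{IEEEproof}
For each $j>J$, add all words of length $n_j$ whose initial run has length $j$. There are
$[Z_j]_a$ of them in type $a$. Give the label $y$ to $[F_{j,y}-F_{j-1,y}]_a$ of these. This is
possible because these numbers are nonnegative integers with sum $[Z_j]_a$. The label $y$ then
has probability $\lim_jF_{j,y}$. This limit is $1/M$, since
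$|F_{j,y}-P_{j,y}|\le\sum_{|a|=n_j}p^a\to0$.
\end{IEEEproof}

\section{Generation of $k$ Random Bits with Least Delay}
\label{sec:coins}

Throughout this section the source is a coin. We view the probability of an output as a
function of a complex bias $z$. A smaller delay makes this function holomorphic on a larger
domain. Its Taylor coefficients must also satisfy integrality conditions, and these can be met
only if the domain is not too large.

\subsection{The Constant}

For $c\ge0$, put $\sigma(z)=|z|+|1-z|\ge1$ and
$$\Omega_c=\{z\in\mathbb C:|z|\,\sigma(z)^c<1\},\qquad W_c=\{z(1-z):z\in\Omega_c\}.$$
The preimage of $W_c$ under $z\mapsto z(1-z)$ is $U_c=\Omega_c\cup(1-\Omega_c)$. We also use
the compact set $K_c=\{z:|z|\sigma(z)^c\le1\}$, which contains $[0,1]$ and a neighborhood of
$0$. The \emph{conformal radius} of a bounded simply connected domain $W\ni0$ is the number
$R$ for which there is a conformal map $\chi$ of $W$ onto the disc $\{|v|<R\}$ with
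$\chi(0)=0$ and $\chi'(0)=1$. By the Schwarz lemma, it increases strictly with the domain.

\begin{Lemma}\label{lem:domain}
Each $W_c$ is a bounded domain, star-shaped about $0$. Its conformal radius $R(c)$ is
continuous and strictly decreasing, and $R(c^*)=1$ for a unique $c^*\in(1/8,3/5)$. If
$c>c'\ge0$, then $K_c\subset U_{c'}$.
\end{Lemma}

\begin{IEEEproof}
Given $u$, choose a root of $z(1-z)=u$ with $\re z\le1/2$. Then $\mu=|z|$ is the smaller of
the moduli of the two roots. We have $W_c=\{g_c<1\}$, where $g_c(u)=\mu\sigma^c$ is
continuous. The parallelogram law gives
$$\sigma^2=\tfrac12+2|u|+2\left|u-\tfrac14\right|,$$
so $\sigma$ is nondecreasing along rays from $0$. Along any ray other than the positive axis,
$$\frac{d\ln\mu}{d\ln|u|}=\re\frac{1-z}{1-2z}=\frac12+\frac12\re\frac1{1-2z}\ge\frac12 .$$
Hence $g_c(\tau u)\le\sqrt\tau\,g_c(u)$ for $0\le\tau\le1$, and by continuity this holds on the
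positive axis too. So $W_c$ is star-shaped. On $W_{c'}$ we have $\mu<1$ and $\sigma<3$. This
gives boundedness and, for $c>c'$,
\begin{equation}\label{eq:scale}
9^{c'-c}\,W_{c'}\subset W_c\subset W_{c'}.
\end{equation}
Therefore $R$ is continuous.

Suppose $g_c(u)\le1$. If $\sigma>1$, then $g_{c'}(u)<1$. If $\sigma=1$, then $z\in[0,1/2]$, and
again $g_{c'}(u)<1$. Thus $K_c\subset U_{c'}$, and the closure of $W_c$ lies in $W_{c'}$. So
$R$ decreases strictly.

A boundary point of $W_0$ has $z=e^{i\alpha}$ with $\cos\alpha\le1/2$, and there
$$\left|u+\tfrac12\right|^2=\tfrac94+(1-2\cos\alpha)(1+\cos\alpha)\ge\tfrac94 .$$
So $W_0$ contains the disc $|u+1/2|<3/2$, whose conformal radius at $0$ is $4/3$. By
(\ref{eq:scale}), $R(1/8)\ge\frac43\,9^{-1/8}>1$.

Finally, let $|u|\ge1$. The larger root has modulus between $1/\mu$ and $\mu+1$, so
$\mu\ge\gamma=(\sqrt5-1)/2$. It follows that
$$g_{3/5}(u)\ge\mu^{2/5}(1+\mu^2)^{3/5}\ge\gamma\,5^{3/10}>1 .$$
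The closure of $W_{3/5}$ therefore lies in the open unit disc, and $R(3/5)<1$.
\end{IEEEproof}

We define
$$\rho^*=1+c^*,\qquad\text{so that}\qquad 9/8<\rho^*<8/5 .$$
A rough numerical estimate, which is neither certified nor used below, places $\rho^*$ near
$1.37$.

\subsection{An Uneven Scheme}

The scheme gives up fairness within each type. Each label receives a surplus, positive or
negative, from the sequences beginning with $\Hd$, and the opposite surplus from those
beginning with $\Tl$. The surplus is a holomorphic function of $p$. It is chosen so that the
central types, which contain no word with a long initial run, never need rounding. On short
inputs the scheme agrees with $\Phi^\circ$.

\begin{Theorem}\label{thm:upper}
For every $k\ge1$ and $0<\epsilon<1/2$, there is a $k$-bit generator $\Phi$ for coins with
$\rho(\Phi)\le\rho^*+\epsilon$ and
$$E[N]\le E[N^\circ]+\epsilon\qquad\text{for all }p\in[\epsilon,1-\epsilon].$$
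\end{Theorem}

The output is exactly fair for every $p\in(0,1)$; the restriction on $p$ concerns only the
expected length. Since $E[N^\circ]/k\to1/H(p)$ \cite{ZB,SW}, letting $\epsilon\to0$ as
$k\to\infty$ retains the asymptotic optimality of the scheme in \cite{ZB}. The next subsection
contains the proof.

\subsection{Proof of Theorem \ref{thm:upper}}

We first construct the surplus. Let $\kappa(z)=3z^2-2z^3$, so that $\kappa(z)+\kappa(1-z)=1$.

\begin{Lemma}\label{lem:surplus}
There is a holomorphic function $h$ on $U_{c^*}$, real on the real axis, such that for
$\eta(z)=z^2(1-z)^2h(z)$ both
$$\kappa(z)/M+\eta(z)\qquad\text{and}\qquad\kappa(z)/M-\eta(1-z)$$
have integer Taylor coefficients at $0$.
\end{Lemma}

\begin{IEEEproof}
Let $\chi(u)=u+O(u^2)$ map $W_{c^*}$ conformally onto the unit disc. Its coefficients are real,
because $W_{c^*}$ is symmetric about the real axis. For any $\alpha_i,\beta_i\in[0,1)$, the
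series
$$\eta(z)=\sum_{i\ge2}\big(\alpha_i(1-z)+\beta_iz\big)\,\chi\big(z(1-z)\big)^i$$
converges locally uniformly on $U_{c^*}$. Its sum vanishes to order at least two at $0$ and at
$1$. The $i$th term contributes $\alpha_iz^i+O(z^{i+1})$ to $\eta(z)$ and
$\beta_iz^i+O(z^{i+1})$ to $\eta(1-z)$. For $i=2,3,\dots$ in turn, choose $\alpha_i$ and
$\beta_i$ to make the two coefficients of $z^i$ in the statement integers. The coefficients of
orders $0$ and $1$ are zero.
\end{IEEEproof}

Fix a rational $c=s/t$, with $s,t$ positive integers, such that
$c^*<c<\min(1,c^*+\epsilon)$. Put $d_j=\lfloor cj\rfloor+s+t$. The next lemma distributes the
surplus over the run lengths. Its proof adapts the classical expansion of a function in powers
of a polynomial \cite{Walsh}; here the polynomial varies along the contour.

\begin{Lemma}\label{lem:expand}
Let $h$ be holomorphic on $U_{c^*}$ and real on the real axis. There are $C>0$,
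$\theta\in(0,1)$ and real polynomials $\varphi_j$ of degree at most $d_j$ such that
$$h(z)=\sum_{j\ge0}z^j\varphi_j(z)\quad\text{uniformly on }K_c,\qquad
C\theta^j\succeq_{d_j}\pm\varphi_j .$$
\end{Lemma}

\begin{IEEEproof}
By Lemma \ref{lem:domain}, there is a cycle $\Gamma$ in $U_{c^*}\setminus K_c$ on which
Cauchy's formula represents $h$ throughout $K_c$. It avoids $0$ and $1$. By compactness,
$|\zeta|\sigma(\zeta)^c\ge1/\theta$ on $\Gamma$ for some $\theta<1$. For $\zeta\in\Gamma$, put
$$L_\zeta(z)=\frac1{\sigma(\zeta)}\left(\frac{|\zeta|}{\zeta}\,z+\frac{|1-\zeta|}{1-\zeta}\,(1-z)\right),
\qquad Q_\zeta(z)=(z/\zeta)^tL_\zeta(z)^s .$$
Then $Q_\zeta(\zeta)=1$, and $|Q_\zeta|\le\theta^t$ on $K_c$. So
$V_\zeta(z)=(1-Q_\zeta(z))/(\zeta-z)$ is a polynomial in $z$ of degree less than $s+t$, with
coefficients bounded on $\Gamma$. Moreover,
$$\frac1{\zeta-z}=V_\zeta(z)\sum_{l\ge0}Q_\zeta(z)^l$$
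uniformly on $\Gamma\times K_c$. Cauchy's formula now gives the expansion, with
$$\varphi_{tl}(z)=\frac1{2\pi i}\int_\Gamma h(\zeta)V_\zeta(z)\,\zeta^{-tl}L_\zeta(z)^{sl}\,d\zeta$$
and $\varphi_j=0$ when $t\nmid j$.

Both coefficients of $L_\zeta$ have modulus $1/\sigma(\zeta)$. Hence
$|[\zeta^{-tl}L_\zeta^{sl}]_a|\le\theta^{tl}\mult(a)$ for $|a|=sl$. Multiplying by $V_\zeta$,
expanded in degree $s+t$, and integrating gives $|[\varphi_j]_a|\le C\theta^j\mult(a)$ for
$|a|=d_j$. Since $h(\bar z)=\overline{h(z)}$, we may replace all coefficients by their real
parts.
\end{IEEEproof}

We also need a standard estimate. Here $\|\cdot\|$ is the maximum norm on $[0,1]$.

\begin{Lemma}\label{lem:bernstein}
If $P$ is real, $\deg P\le d$ and $\nu\ge d^4\ge1$, then $2\|P\|\succeq_\nu\pm P$.
\end{Lemma}

\begin{IEEEproof}
The Bernstein operator $B_\nu Q=\sum_iQ(i/\nu)\binom\nu ip^iq^{\nu-i}$ preserves the space of
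polynomials of degree at most $d$. On this space, Taylor's formula and Markov's inequality
$\|Q'\|\le2d^2\|Q\|$ (see \cite{DL}) give
$$\|B_\nu Q-Q\|\le\frac{\|Q''\|}{8\nu}\le\frac{\|Q\|}2 .$$
Hence $P=B_\nu Q$ for some $Q$ with $\|Q\|\le2\|P\|$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
Take $h$ from Lemma \ref{lem:surplus}. Apply Lemma \ref{lem:expand} to $h(z)$ and to $h(1-z)$,
with common constants $C$ and $\theta$. On $[0,1]$ this gives
$h(p)=\sum_ip^i\varphi_i(p)=\sum_iq^i\tilde\varphi_i(q)$. Put
$$\Delta_j=\sum_{i\le j}\big(p^i\varphi_i(p)-q^i\tilde\varphi_i(q)\big).$$
Since $\|\varphi_i\|,\|\tilde\varphi_i\|\le C\theta^i$, we have $\|\Delta_j\|=O(\theta^j)$. Let
$\lambda_y=1-M$ for one label and $\lambda_y=1$ for the others. Define
$$n_j=j+d_j+4,\qquad P_{j,y}=S_j/M+\lambda_y\,p^2q^2\Delta_j .$$
Then $P_{j,y}\to1/M$ on $(0,1)$.

\emph{Step 1: rounding.} We check the hypotheses of Lemma \ref{lem:round}. Those on $n_j$ hold
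because $0<c<1$. Condition (a) follows from $\sum_y\lambda_y=0$, and (d) from the factor
$p^2q^2$. For (b), write
$$P_{j,y}-P_{j-1,y}=p^jq\left(\frac1M+\lambda_yp^2q\,\varphi_j(p)\right)
+q^jp\left(\frac1M-\lambda_ypq^2\,\tilde\varphi_j(q)\right).$$
In degree $d_j+3$, each bracket dominates the constant $1/M-MC\theta^j$. This constant is at
least $1/(2M)$ for large $j$.

For (c), split $P_{j,y}$ into the two polynomials
$$\frac{\kappa(p)-p^{j+1}}M+\lambda_yp^2q^2\sum_{i\le j}p^i\varphi_i(p)
\qquad\text{and}\qquad
\frac{\kappa(q)-q^{j+1}}M-\lambda_yp^2q^2\sum_{i\le j}q^i\tilde\varphi_i(q).$$
Through order $j$ at $p=0$, the first agrees with
$$\frac\kappa M+\lambda_y\eta=\lambda_y\left(\frac\kappa M+\eta\right)+\frac{1-\lambda_y}M\,\kappa,$$
which has integer Taylor coefficients. The change of basis from the $p^iq^{n_j-i}$ to the $p^i$
is triangular and integral, with unit diagonal. So the first polynomial has integer
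coefficients at all types with at most $j$ heads. In the same way, the second has integer
coefficients at all types with at most $j$ tails. This proves (c), and Lemma \ref{lem:round}
supplies the polynomials $F_{j,y}$.

\emph{Step 2: the short runs.} Fix an integer $b\ge4$ with $\theta^b<1/4$. For a large integer
$\ell$, put $J=b\ell$ and $n=n_J^4+4$. Let $G$ be the probability that $\Phi^\circ$ outputs a
given label within $\ell$ tosses. We claim that
\begin{equation}\label{eq:dominate}
F_{J,y}\succeq_nG\qquad\text{for every }y.
\end{equation}
The constant words are undecided, so $1-MG\succeq_\ell p^\ell+q^\ell$. With
$Z=Z_\ell+\dots+Z_J=p^\ell+q^\ell-p^{J+1}-q^{J+1}$, it follows that
$$F_{J,y}-G\succeq_n\left(\frac Z{2M}+F_{J,y}-P_{J,y}\right)
+\left(\frac Z{2M}+\lambda_yp^2q^2\Delta_J\right).$$

A nonconstant type with $|a|=n_J$ has an entry of at least $2\ell$. It thus contains a word
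with each of the initial run lengths $\ell,\dots,2\ell$, and $[Z]_a>\ell$. The rounding errors
are less than $1$ in modulus and vanish on constant types. So the first bracket has
nonnegative coefficients once $\ell\ge2M$.

For the second bracket, only types with $|a|=n$ and both entries at least $2$ matter. By
symmetry, assume $a_1\ge a_2$. Then
$$[Z]_a\ge[p^\ell q]_a\ge[p^{\ell+2}q^2]_a
=[p^2q^2]_a\prod_{i=0}^{\ell-1}\frac{a_1-2-i}{n-4-i}\ge4^{-\ell}[p^2q^2]_a .$$
Lemma \ref{lem:bernstein} gives $|[p^2q^2\Delta_J]_a|\le2\|\Delta_J\|\,[p^2q^2]_a$. Since
$\|\Delta_J\|=O(\theta^{b\ell})=o(4^{-\ell})$, this bracket also has nonnegative coefficients
for large $\ell$. This proves (\ref{eq:dominate}).

\emph{Step 3: the dictionary.} Let $\mathcal D_0$ contain the words of $\Phi^\circ$ of length at
most $\ell$, with their labels. Add all words of length $n$ that have none of these as a prefix
and whose initial run has length at most $J$. There are $[S_J-MG]_a$ added words of type $a$.
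By (\ref{eq:dominate}), we can give the label $y$ to $[F_{J,y}-G]_a$ of them. Lemma
\ref{lem:build} extends $\mathcal D_0$ to a generator with delay ratio
$\lim_j n_j/j=1+c\le\rho^*+\epsilon$. Its expected length satisfies
$$E[N]\le E[N^\circ]+n\,P[N^\circ>\ell]+\sum_{j>J}n_jZ_j .$$
We have $n=O(\ell^4)$. By (\ref{eq:tail}), the last two terms therefore tend to zero uniformly
on $[\epsilon,1-\epsilon]$ as $\ell\to\infty$. A sufficiently large $\ell$ gives the theorem.
\end{IEEEproof}

\subsection{Optimality}

We now show that no generator has a ratio below $\rho^*$. We use two classical facts about a
power series $f\in\mathbb Z[[z]]$.
\begin{itemize}
\item \emph{P\'olya's theorem} \cite{Polya}: if $f$ is the Taylor series at $0$ of a function
holomorphic on a simply connected domain of conformal radius greater than $1$, then $f$ is
rational.
\item \emph{Fatou's lemma} \cite{Fatou}: if $f$ is rational, then $f=P/Q$ with
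$P,Q\in\mathbb Z[z]$ and $Q(0)=1$.
\end{itemize}

\begin{Theorem}\label{thm:lower}
For every $k\ge1$, every $k$-bit generator for coins has delay ratio at least $\rho^*$.
Consequently, $\rho(2,k)=\rho^*$.
\end{Theorem}

\begin{IEEEproof}
Otherwise, $N_j\le(1+c)j+C$ for all $j$, with $0\le c<c^*$. Fix a label $y$. Let $\pi_j(p)$ be
its probability given that the input begins with $\Hd^j\Tl$. The output is determined by the
next $N_j-j-1$ tosses. So, in that degree, the coefficients $[\pi_j]_a$ are integers between
$0$ and $\mult(a)$. Hence $|\pi_j(z)|\le\sigma(z)^{cj+C}$ for all complex $z$, and
$$A(z)=\sum_{j\ge1}z^j(1-z)\,\pi_j(z)$$
converges locally uniformly on $\Omega_c$. Its Taylor coefficients at $0$ are integers, since
only finitely many terms contribute to each one. Define $B$ in the same way with $\Hd$ and
$\Tl$ exchanged. Fairness says that
\begin{equation}\label{eq:fair}
A(z)+B(1-z)=1/M
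\end{equation}
for $0<z<1$.

The set $\Omega_c\cap(1-\Omega_c)$ is given by $\max(|z|,|1-z|)\,\sigma(z)^c<1$. It is
star-shaped about $1/2$, because $\max(|z|,|1-z|)$ and $\sigma$ are convex and are minimal
there. So (\ref{eq:fair}) holds on this whole set, and it continues $A$ holomorphically to
$U_c$.

With $u=z(1-z)$, define
$$A_0(u)=A(z)+A(1-z),\qquad A_1(u)=zA(z)+(1-z)A(1-z).$$
These do not depend on the choice of the root $z$. They are holomorphic on $W_c$, the
singularity at $u=1/4$ being removable. Near $u=0$, the equation $z=u+z^2$ has a solution
$z\in u\mathbb Z[[u]]$, and $A(1-z)=1/M-B(z)$. Thus $MA_0$ and $MA_1$ belong to
$\mathbb Z[[u]]$. Since $R(c)>1$, both are rational by P\'olya's theorem. Then
$$A(z)=\frac{A_1(u)-(1-z)A_0(u)}{2z-1}$$
is rational, and so is $B$.

By Fatou's lemma, $A=P/Q$ and $B=\tilde P/\tilde Q$ with integer polynomials satisfying
$Q(0)=\tilde Q(0)=1$. Equation (\ref{eq:fair}) becomes
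$$M\big(P(z)\tilde Q(1-z)+\tilde P(1-z)Q(z)\big)=Q(z)\,\tilde Q(1-z).$$
Modulo $2$, the left side is zero and the right side is a product of two nonzero polynomials.
This is a contradiction. The last assertion follows from Theorem \ref{thm:upper}.
\end{IEEEproof}

\section{Delay for Loaded Dice}
\label{sec:dice}

The binarization tree of \cite{ZB} reduces an $m$-sided die to coins with no loss of rate. One
might expect the delay ratio to carry over as well, at least up to an absolute constant. We
show that it stays finite but cannot be bounded independently of $m$ and $k$.

\subsection{A Scheme with Finite Ratio}

\begin{Theorem}\label{thm:diceupper}
For all $m\ge2$ and $k\ge1$, we have $\rho(m,k)\le\min(m,2k)$.
\end{Theorem}

\begin{IEEEproof}
Apply Lemma \ref{lem:round} with $n_j=\min(m,2k)\,j+1$ and $P_{j,y}=S_j/M$. Only (c) needs
checking. Let $|a|=n_j$ and $\max_ia_i\le j$. This forces $2k<m$, so $n_j=2kj+1$. Also
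$[S_j]_a=\mult(a)$. By Legendre's formula, the exponent of a prime $\varpi$ in $\mult(a)$ is
\begin{equation}\label{eq:legendre}
\sum_{e\ge1}\left(\left\lfloor\frac{|a|}{\varpi^e}\right\rfloor
-\sum_i\left\lfloor\frac{a_i}{\varpi^e}\right\rfloor\right),
\end{equation}
and each term of the outer sum lies between $0$ and $m-1$. For $\varpi=2$, the term with
$j<2^e\le2j$ is at least $k$. So $M$ divides $\mult(a)$, which proves (c).

The rounded coefficients of $F_{J,y}$ are nonnegative. They can therefore be realized by
labeling the words of length $n_J$ whose initial run has length at most $J$. Now apply Lemma
\ref{lem:build}.
\end{IEEEproof}

\subsection{A Lower Bound}

\begin{Theorem}\label{thm:dicelower}
For all $m\ge2$ and $k\ge1$, we have $\rho(m,k)\ge\frac12\sqrt{\min(m,k)}$.
\end{Theorem}

\begin{IEEEproof}
Every ratio is at least $1$, so assume $\min(m,k)\ge5$. Let $\Phi$ have finite ratio. The
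probability that it outputs $y$ and that $r(X)\le j$ is a polynomial. It differs from the
probability of $y$ by at most $\sum_ip_i^{j+1}$. Hence the probability of $y$ is continuous on
the simplex with its vertices removed, and $\Phi$ remains a generator when restricted to
$\min(m,k)$ symbols. We may thus assume $5\le m\le k$.

Suppose that $\rho(\Phi)<\rho<\sqrt m/2$. Fix a label $y$, and let $L(x)=\sum_wx^{a(w)}$. Here
$w$ runs over the dictionary words with label $y$, $a(w)$ is the type of $w$, and
$x\in\mathbb C^m$. Define integers $D_a$ by
$$D(x)=\frac{1-ML(x)}{1-x_1-\dots-x_m}=\sum_aD_ax^a,$$
so that
\begin{equation}\label{eq:Da}
D_a=\mult(a)-M\sum_{w:\,a(w)\le a}\mult\big(a-a(w)\big).
\end{equation}
We estimate $D_a$ from both sides for $a=(s,\dots,s)$, as $s\to\infty$ through the powers of
two.

\emph{Upper estimate.} Let $|x_i|\le t$ for all $i$, where $t\ge1/m$. By Kraft's inequality,
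the dictionary words with initial run length $j$ contribute at most $m\,t^j(mt)^{N_j-j}$ to
$\sum_w|x^{a(w)}|$. This is summable over $j$ if $t<t_0=m^{1/\rho-1}$. So $L$ is holomorphic on
the polydisc of radius $t_0>1/m$.

The intersection of this polydisc with the hyperplane $\sum_ix_i=1$ is convex. By fairness,
$1-ML$ vanishes at its real points near the uniform distribution, and hence on all of it.
Therefore $D$ is holomorphic on the polydisc, and Cauchy's inequalities give
\begin{equation}\label{eq:Dupper}
|D_a|\le m^{(1-1/\rho)ms+o(s)}.
\end{equation}

\emph{Lower estimate.} By (\ref{eq:legendre}), the exponent of $2$ in $\mult(a)$ is
$\sum_{e\ge1}\lfloor m/2^e\rfloor<m\le k$. So $D_a\ne0$ by (\ref{eq:Da}).

Put $\nu=\lfloor\rho s\rfloor$, so that $s\le\nu\le ms$. Each word in (\ref{eq:Da}) has an
initial run of length at most $s$. For large $s$, its length is therefore at most
$N_s\le\nu$. By the recurrence for multinomial coefficients, $D_a$ is an integer combination of
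the numbers $\mult(a-b)$ with $b\le a$ and $|b|=\nu$. For such $b$,
$$\binom{ms}{\nu}\mult(b)\mult(a-b)=\mult(a)\prod_i\binom s{b_i}.$$
Let $\Lambda$ be the least common multiple of the numbers $\mult(b)$ with $|b|=\nu$. Then
$\binom{ms}\nu\Lambda D_a$ is a nonzero multiple of $\mult(a)$.

In formula (\ref{eq:legendre}) for $\mult(b)$, the term belonging to $\varpi^e$ is at most
$$\min\big(m-1,\lfloor\nu/\varpi^e\rfloor\big)=\#\{1\le i<m:\varpi^e\le\nu/i\}.$$
Let $\psi(v)=\sum_{\varpi^e\le v}\ln\varpi$. The prime number theorem, $\psi(v)\sim v$, gives
$$\ln\Lambda\le\sum_{i=1}^{m-1}\psi(\nu/i)\le(1+\ln m)\,\nu+o(s).$$
Also $\ln\binom{ms}\nu\le(1+\ln m)\,\nu$ and $\ln\mult(a)=ms\ln m-o(s)$. Hence
\begin{equation}\label{eq:Dlower}
\ln|D_a|\ge ms\ln m-2(1+\ln m)\rho s-o(s).
\end{equation}

Comparing (\ref{eq:Dupper}) and (\ref{eq:Dlower}) yields
$m\ln m\le2(1+\ln m)\rho^2\le4\rho^2\ln m$. This contradicts $\rho<\sqrt m/2$.
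\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

A dictionary for $k$ fair bits can cover every nonconstant sequence, but its worst-case depth
must exceed the length of the initial run by a constant factor. For coins, the optimal factor
is $\rho^*$ for every $k$. It can be approached while keeping the expected length arbitrarily
close to that of the best even generator, on any compact range of nondegenerate biases. For
dice with $k\ge m$, the factor is at least $\sqrt m/2$. So the universal transformation of
\cite{ZB} has no counterpart that preserves worst-case delay.

Several questions remain. We have not decided whether a single generator attains $\rho^*$.
Theorem \ref{thm:upper} is an existence result: it gives neither an efficient implementation
nor the dependence on $k$ and $\epsilon$ of the additive constant in the delay. For dice, the
order of growth between the square-root bound of Theorem \ref{thm:dicelower} and the linear
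bound of Theorem \ref{thm:diceupper} is open.

\end{document}
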